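Claude

*Autonomous unpublished manuscript*

UDC 517.968

MATHEMATICS

# ON HAMMERSTEIN SYSTEMS THAT ARE WELL POSED FOR EVERY LIPSCHITZ NONLINEARITY

**Abstract.** We study complex Hammerstein systems whose integral operator acts from $L_q$ to $L_p$, where $p>2$ and $p^{-1}+q^{-1}=1$. We ask when minimization of the residual is well posed for every Lipschitz nonlinearity, with no monotonicity or spectral condition. Suppose that the modulus of the kernel generates a bounded operator in $L_2$ with a Hilbert–Schmidt power. Then this happens exactly when the kernel is of Volterra type apart from diagonal blocks of the Cauchy form $c(x)d(y)^T/(\zeta(x)-\zeta(y))$. Without the assumption on the modulus, we prove that only Volterra kernels occur when $p>4$. The exponent 4 is sharp.

Well-posedness is understood in the sense of A. N. Tikhonov $(^{1})$.

**Definition.** A minimization problem in a normed space is *well posed* if the functional has exactly one point of minimum and all minimizing sequences tend to this point in norm.

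M. M. Vainberg $(^{2})$ established well-posedness for the functional $\|u-BF(u)\|$ when $B$ is self-adjoint and $F$ obeys a monotonicity inequality matched to the spectrum of $B$. He deduced unique solvability of Hammerstein systems with nonpotential nonlinearities. Other classical results $(^{3-5})$ also restrict the sign or the slope of the nonlinearity.

Two kinds of kernels are known to need no such restriction: Volterra kernels and, by the theory of generalized analytic functions $(^{6})$, the Cauchy kernel of a bounded plane domain. We show that, within a wide class, every kernel that needs no restriction is assembled from Volterra and Cauchy kernels. For that class, this settles how far conditions IV and V of Theorem 3 of $(^{2})$ can be discarded.

**1.** Let $D\subset\mathbb R^s$ have finite positive measure, and put $L_{p,n}=L_p(D;\mathbb C^n)$. Let $B$ be the integral operator with a measurable complex $n\times n$ kernel $K(x,y)$. We use two conditions.

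I. For some $2<p<\infty$, $B$ is a bounded integral operator from $L_{q,n}$ to $L_{p,n}$, where $p^{-1}+q^{-1}=1$.

II. The operator with kernel $|K(x,y)|$ is bounded in $L_2(D)$, and one of its powers is a Hilbert–Schmidt operator.

Condition I is the mapping condition of $(^{2})$. Condition II holds for square integrable kernels and for weakly singular kernels on bounded sets.

A *Lipschitz nonlinearity* is an operator $hu=g(u(x),x)$, where $g:\mathbb C^n\times D\to\mathbb C^n$ is measurable in $x$, $g(0,\cdot)\in L_{q,n}$, and
$$|g(u,x)-g(u',x)|\le \ell|u-u'|$$
for some $\ell<\infty$. Neither analyticity nor potentiality is required. Thus $u=Bhu$ is a system of $2n$ real Hammerstein equations.

Under condition I, call $K$ *universal* if minimization of
$$f(u)=\|u-Bhu\|_p,\qquad u\in L_{p,n},$$
is well posed for every Lipschitz nonlinearity $h$.

Call $K$ a *Volterra kernel* if there is a measurable $\tau:D\to[0,1]$ such that $K(x,y)=0$ for almost all $(x,y)$ with $\tau(y)\ge\tau(x)$. Call $K$ a *Cauchy kernel on* $E\subset D$ if
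$$K(x,y)=\frac{c(x)\,d(y)^T}{\zeta(x)-\zeta(y)}\quad\text{a.e. on }E\times E. \tag{1}$$
Here $c,d:E\to\mathbb C^n\setminus\{0\}$ and $\zeta:E\to\mathbb C$ are measurable, and the level sets of $\zeta$ are null.

**Theorem 1.** *Let conditions I and II hold. The kernel $K$ is universal if and only if there is a measurable $\tau:D\to[0,1]$ such that*

a) *$K(x,y)=0$ for almost all $(x,y)$ with $\tau(y)>\tau(x)$;*

b) *$K$ is a Cauchy kernel on every level set of $\tau$ of positive measure.*

**Theorem 2.** *Let conditions I and II hold. Suppose that $K$ is real, or that $K$ is square integrable, or that $\operatorname{rank}K(x,y)\ne1$ a.e. Then $K$ is universal if and only if it is a Volterra kernel.*

The first case concerns real systems with kernel $\operatorname{diag}(K,K)$, for example two equations with a common real kernel.

**2.** The next theorem does not use condition II. Write $K^{(k)}=\operatorname{diag}(K,\dots,K)$, with $k$ blocks.

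**Theorem 3.** *Let condition I hold with $p>4k/(2k-1)$. Then $K^{(k)}$ is universal if and only if $K$ is a Volterra kernel. In particular, for $p>4$ the universal kernels are exactly the Volterra kernels. This last assertion fails for every $p\in(2,4]$.*

The failure is shown by $K(x,y)=1/(x-y)$ on the unit disc of $\mathbb C$. This kernel satisfies II. It satisfies I for $2<p\le4$ by the Hardy–Littlewood–Sobolev inequality. It is universal by Theorem 1, and it is not a Volterra kernel because it has no zeros.

Theorem 1 also gives examples on an interval. Let $\zeta:[0,1]\to\mathbb C$ be the standard parametrization of the von Koch curve. Then $1/(\zeta(x)-\zeta(y))$ is continuous off the diagonal and is $O(|x-y|^{-\log3/\log4})$. It is therefore universal, although it vanishes nowhere.

**3.** The classification has a linear counterpart. Call $A\subset D$ *$K$-closed* if $K=0$ a.e. on $A\times(D\setminus A)$. Call $K$ *irreducible* if every $K$-closed set is null or conull. For $n=1$ this means that $B$ has no nontrivial invariant subspace of the form $L_2(A)$. Let $1_A$ denote the indicator of $A$, and also multiplication by it.

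**Theorem 4.** *Let $n=1$, and let $K$ be irreducible and satisfy II. All compressions $1_AB1_A$ are quasinilpotent if and only if $K$ is a Cauchy kernel on $D$.*

Marcoux, Mastnak and Radjavi $(^{7})$ asked whether an operator must have a nontrivial invariant subspace $L_2(A)$ when the spectra of its compressions increase with the set. They proved this for discrete measures and for operators of finite rank. Drnovšek $(^{8})$ studied trace-class kernel operators. The classical Cauchy kernel shows that the answer is negative in general. Theorem 4 lists all counterexamples with quasinilpotent compressions in class II.

A related phenomenon for matrices was found by Treil $(^{9})$. Invertibility of $I-Ba$ for all diagonal contractions $a$ does not yield a weighted norm of $B$ bounded independently of the dimension.

**4.** We begin the proofs with two reductions. The letter $a$ denotes a matrix function on $D$, measurable and bounded unless stated otherwise, and also multiplication by it. Consider the property

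(Q) *For every $a$, the equation $u=Bau$ has only the zero solution in $L_{2,n}$.*

Equivalently, no operator $Ba$ has a nonzero eigenvalue. Taking $a$ supported in $E$ shows that (Q) passes to the restriction of $K$ to $E\times E$.

Under condition I, $B$ is compact from $L_{q',n}$ to $L_{p',n}$ whenever $q'>q$ and $1\le p'<p$ (cf. $(^{10})$). Indeed, $K(x,\cdot)$ is integrable for almost every $x$. Hence $B$ takes a weak\* convergent sequence in $L_{\infty,n}$ to an a.e. convergent sequence bounded in $L_{p,n}$, and such a sequence converges in $L_{p',n}$. It remains to observe that truncation approximates a bounded subset of $L_{q',n}$ uniformly in the norm of $L_{q,n}$. In particular, $B$ is compact in $L_{2,n}$.

**Lemma 1.** *Under condition I, $K$ is universal if and only if* (Q) *holds. In that case $u=Bhu$ has a unique solution $u_*$, and $\|u-u_*\|_p\le C(K,p,\ell)f(u)$.*

*Proof.* If $u=Bau\ne0$, then $u\in L_{p,n}$, and for $hu=au$ the functional $f$ has two points of minimum.

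Assume (Q). We claim that $\|u\|_2\le C\|u-Bau\|_2$ uniformly for $\|a\|_\infty\le\ell$. Otherwise there are such $a_j$ and unit vectors $u_j$ with $u_j-Ba_ju_j\to0$. By compactness we may assume that $u_j\to u$ in norm and $a_j\to a$ weak\*. Then $u=Bau\ne0$, a contradiction. Since $\|u\|_p\le\|u-Bau\|_p+C'\|u\|_2$, the same estimate holds in $L_{p,n}$.

We have $hu-hu'=a(u-u')$ with $a=(hu-hu')(u-u')^*/|u-u'|^2$, taken to be zero where $u=u'$. Here $\|a\|_\infty\le\ell$. Therefore
$$\|u-u'\|_p\le C\|(u-tBhu)-(u'-tBhu')\|_p,\qquad0\le t\le1 .$$
As $Bh$ is Lipschitz, the contraction principle carries surjectivity of $I-tBh$ from $t=0$ to $t=1$ in steps of fixed length. Finally take $t=1$ and $u'=u_*$. ∎

**Lemma 2.** *Every kernel admits a function $\tau$ with property* a) *such that $K$ is irreducible on each level set of $\tau$ of positive measure.*

*Proof.* Countable unions and intersections of $K$-closed sets are $K$-closed. Choose $K$-closed sets $A_1,A_2,\dots$ that are dense among all such sets in the metric $\operatorname{mes}(A\triangle A')$. Put $\tau=\sum_j3^{-j}1_{D\setminus A_j}$. For almost all pairs with $K(x,y)\neq0$, the inclusion $x\in A_j$ implies $y\in A_j$. This gives a).

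Each $A_j$ either contains a given level set $E$ or misses it. Thus $E=A\setminus A'$, where $A$ is the intersection of the former sets and $A'$ is the union of the latter. If $F\subset E$ is closed for the restricted kernel, then $F\cup A'$ is $K$-closed. By density, its intersection $F$ with $E$ is null or conull in $E$. ∎

If this $\tau$ has no level set of positive measure, then $K$ is a Volterra kernel.

**5.** For a finite matrix $M$ and a set $S$ of at least two indices, define the *cycle sum*
$$C_S(M)=\sum_\sigma\prod_{i\in S}M_{i,\sigma(i)},$$
where $\sigma$ runs over the permutations of $S$ that consist of a single cycle. Diagonal entries play no part, and we take them to be zero.

**Lemma 3.** *Suppose that $C_S(M)=0$ whenever $|S|=3$ or $4$. Put $\Phi_{ij}=M_{ij}M_{ji}$, and call $i,j$ adjacent if $\Phi_{ij}\ne0$.*

1) *Two indices with three common neighbours are adjacent.*

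2) *Suppose that the indices $0,1,2,\dots$ are pairwise adjacent. For distinct $i,j,l\ge1$, the numbers $\delta_{ij}=M_{i0}M_{0j}/M_{ij}$ satisfy*
$$\delta_{ij}+\delta_{ji}=0,\qquad \delta_{ij}+\delta_{jl}+\delta_{li}=0. \tag{2}$$
*Moreover, with $\Delta_{ij}=\Phi_{0i}\Phi_{0j}/\Phi_{ij}$, we have for distinct $i,j\ge3$*
$$\Delta_{ij}=\Delta_{12}(\zeta_i-\zeta_j)^2,\qquad \zeta_i=\frac{\Delta_{1i}+\Delta_{12}-\Delta_{2i}}{2\Delta_{12}}. \tag{3}$$

*Proof.* 1) Let $1,2$ be nonadjacent, with common neighbours $3,4,5$. One of $M_{12},M_{21}$ is zero, and $C_{\{1,2,3\}}=0$ shows that both are. Put $\theta_j=M_{1j}M_{j2}/(M_{2j}M_{j1})\ne0$. The equation $C_{\{1,2,j,l\}}=0$ now reads $\theta_j+\theta_l=0$. This cannot hold for all three pairs from $\{3,4,5\}$.

2) The first identity in (2) is $C_{\{0,i,j\}}=0$ divided by $\Phi_{ij}$. Next,
$$M_{0i}M_{ij}M_{jl}M_{l0}=\frac{\Phi_{0i}\Phi_{0j}\Phi_{0l}}{\delta_{ij}\delta_{jl}}.$$
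Summing over the six orders of $i,j,l$ gives the second identity. Hence $\delta_{ij}=\omega_i-\omega_j$ for some numbers $\omega_i$ with $\omega_1=0$. Since $\Delta_{ij}=-\delta_{ij}^2$, we obtain $\zeta_i=\omega_i/\omega_2$ and (3). ∎

The following is a form of the theorem of Lin and Sturmfels $(^{11})$ that the principal minor map has closed image. We include a proof.

**Lemma 4.** *If all cycle sums of a sequence of matrices of fixed size converge, then the limits are the cycle sums of one matrix.*

*Proof.* For a matrix $M$ of the sequence, let $\Lambda$ be the least number $\ge1$ such that the product along every cycle of length $j$ has modulus at most $\Lambda^j$. Let $w_i$ be the largest product of the numbers $|M_{jl}|/\Lambda$ along a path starting at $i$, the empty path included. Then $1\le w_i<\infty$ and $|M_{ij}|w_j/w_i\le\Lambda$. Diagonal similarity preserves products along cycles, so we may assume $|M_{ij}|\le\Lambda$.

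If $\Lambda$ stays bounded, take a convergent subsequence. Otherwise some limit of the matrices $M/\Lambda$ has all cycle sums zero and has a cycle with nonzero product. Take a shortest such cycle. It has no chord with a nonzero entry, so it is the only nonzero term in the cycle sum of its vertex set. This is a contradiction. ∎

**Lemma 5.** *If $E\subset D$ and $\zeta:E\to\mathbb C$ are measurable, then $\int_E|\zeta(x)-\zeta(y)|^{-\beta}dy=\infty$ for almost all $x\in E$ when $\beta=2$. If the values of $\zeta$ lie on a line or a circle, this also holds for $\beta=1$.*

*Proof.* Let $\nu$ be the image of Lebesgue measure under $\zeta$. If the integral is finite at $\omega=\zeta(x)$, then $\nu\{|z-\omega|\le r\}=o(r^\beta)$. A bounded part of the plane, respectively of the line or circle, is covered by $O(r^{-\beta})$ sets of diameter $r$. So the points $\omega$ of this part at which $\nu\{|z-\omega|\le r\}\le\varepsilon r^\beta$ for all $r\le r_0$ form a set of $\nu$-measure $O(\varepsilon)$, uniformly in $r_0$. Let $r_0\to0$ and then $\varepsilon\to0$. ∎

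**6.** In §§6–8 condition II is assumed. Put
$$P_j(x,y)=\int|K(x,z_1)|\,|K(z_1,z_2)|\cdots|K(z_j,y)|\,dz,\qquad P_0=|K|.$$
All $P_j$ are integrable on $D^2$. Choose $N$ such that $P_j\in L_2(D^2)$ for $j\ge N$. For $m\ge2N+2$ the operator $(Ba)^m$ is a product of two Hilbert–Schmidt operators, and
$$\operatorname{tr}(Ba)^m=\int_{D^m}\operatorname{tr}\,[K(x_1,x_2)a(x_2)\cdots K(x_m,x_1)a(x_1)]\,dx. \tag{4}$$
The integral converges absolutely.

By Lidskii's theorem and the expansion of the Fredholm determinant $(^{12})$, a trace-class operator is quasinilpotent exactly when all its powers have zero trace. Therefore (Q) is equivalent to quasinilpotence of all $Ba$. It is also equivalent to the vanishing of (4) for all $a$ and all $m\ge2N+2$.

*Properties* a) *and* b) *imply* (Q). We may take $N\ge1$, so that $m\ge4$. By a), the integrand in (4) vanishes a.e. unless all $x_i$ lie in one level set of positive measure. There it equals
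$$\prod_i d(x_i)^Ta(x_i)c(x_i)\cdot\prod_i(\zeta(x_i)-\zeta(x_{i+1}))^{-1},\qquad x_{m+1}=x_1.$$
The first product is symmetric. The sum of the second over all cyclic orders is zero, a fact known in physics as the decoupling identity $(^{13})$. To see it, insert a point $\omega$ between consecutive points $\alpha,\beta$ of a cycle. This multiplies the product by $(\alpha-\omega)^{-1}-(\beta-\omega)^{-1}$, and these factors sum to zero around the cycle. Thus (4) vanishes. By Lemma 1, sufficiency in Theorem 1 follows.

For $n=1$, let $C_m(x_1,\dots,x_m)$ be the cycle sum of the matrix $(K(x_i,x_j))$ over all $m$ indices. It is a symmetric function, and (4) equals
$$\frac1{(m-1)!}\int C_m\,a^{\otimes m}.$$
We shall use the following fact.

(P) *A symmetric integrable function on $D^m$ whose integrals over all sets $A^m$ vanish is zero a.e.*

Indeed, by inclusion and exclusion its integrals over products of pairwise disjoint sets vanish, and Lebesgue's differentiation theorem applies.

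Consequently, for $n=1$, (Q) holds if and only if $C_m=0$ a.e. for all $m\ge2N+2$. For this it is enough that all $B1_A$, or equivalently all $1_AB1_A$, be quasinilpotent.

**7.** The main step is to lower the bound $2N+2$ to 3.

**Proposition.** *Let $n=1$, and let $K$ be irreducible and satisfy II and* (Q). *Then $K\ne0$ a.e., and $C_m=0$ a.e. for every $m\ge3$.*

*Proof.* **Step 1: the resolvent kernel.** For almost every $(x,y)$, all $P_j(x,y)$ are finite and $P_N(x,\cdot),P_N(\cdot,y)\in L_2$. For such pairs and for every $a$ put
$$G_j(a;x,y)=\int K(x,z_1)a(z_1)\cdots a(z_j)K(z_j,y)\,dz,\qquad G=\sum_{j\ge0}G_j,$$
where $G_0=K$. For $j>2N$,
$$|G_j(a;x,y)|\le\|a\|_\infty^{2N+1}\|P_N(x,\cdot)\|_2\,\|(Ba)^{j-2N-1}\|\,\|P_N(\cdot,y)\|_2 .$$
Since $Ba$ is quasinilpotent, $G(ta;x,y)$ is an entire function of $t$.

Let $l\ge2$. For almost all $x_1,\dots,x_l$ and every $a$, the cycle sum of the matrix $(G(ta;x_i,x_{i'}))$ over all $l$ indices is
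$$\sum_{j\ge0}\frac{t^j}{j!}\int C_{l+j}(x_1,\dots,x_l,z)\,a^{\otimes j}(z)\,dz. \tag{5}$$
Indeed, deleting $z_1,\dots,z_j$ from a cyclic order of all $l+j$ points leaves a cyclic order of the $x_i$. Once the number of $z$'s in each gap is prescribed, they can be placed in $j!$ ways, and these give equal integrals. The integrals converge absolutely because the $P_j(x_i,x_{i'})$ are finite.

**Step 2: the resolvent kernel is not identically zero.** Every measurable subset of $\{x:K(x,\cdot)=0\text{ a.e.}\}$ is $K$-closed, so this set is null. For $x$ outside it, put $U_1=\{y:K(x,y)\ne0\}$ and
$$U_{j+1}=\Big\{y\notin U_1\cup\dots\cup U_j:\ \int_{U_j}|K(z,y)|\,dz>0\Big\}.$$
The union of these sets is $K$-closed and has positive measure, so it is conull.

Let $y\in U_{j+1}$. By induction $P_j(x,y)>0$. Along almost every chain $z_1,\dots,z_j,y$ with $K(x,z_1)\cdots K(z_j,y)\ne0$, the index of the set $U_i$ rises by at most one at each step. Hence $z_i\in U_i$ for all $i$. No cancellation can therefore occur when this product is symmetrized in $z$. By (P), $G_j(\cdot\,;x,y)$ is a nonzero polynomial in $a$.

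Thus, for almost all $(x,y)$, both $G(\cdot\,;x,y)$ and $G(\cdot\,;y,x)$ have a lowest nonzero homogeneous term. The product of these terms is nonzero. By (5) with $l=2$, some $C_{2+j}(x,y,\cdot)$ is nonzero.

By §6 there is then a largest $m\ge2$ for which $C_m$ is not zero a.e. If $m=2$, we have just shown that $K(x,y)K(y,x)\ne0$ a.e., and the proof is complete. Suppose from now on that $m\ge3$.

**Step 3: the leading term.** Put
$$\Psi_{xy}(a)=\frac1{(m-2)!}\int C_m(x,y,z)\,a^{\otimes(m-2)}(z)\,dz=\Psi_{yx}(a).$$
For almost all $(x,y)$, this polynomial is continuous under bounded a.e. convergence of $a$. Fix a countable set $\mathcal A\subset L_\infty$ such that every $a$ is a bounded a.e. limit of a sequence from $\mathcal A$. By (P), there is $a_0\in\mathcal A$ with $\Psi_{xy}(a_0)\neq0$ on a set of pairs of positive measure.

Consider the $5\times5$ matrices $t^{-(m-2)/2}G(ta;x_i,x_j)$ as $t\to+\infty$. By (5), their cycle sums over pairs tend to $\Psi_{x_ix_j}(a)$. Their cycle sums over $l\ge3$ indices are $O(t^{m(1-l/2)})$ and tend to zero. Lemma 4 gives:

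(∗) *For almost all $(x_0,\dots,x_4)$ and every $a$, the numbers $\Psi_{x_ix_j}(a)$ are the numbers $\Phi_{ij}$ of a matrix satisfying the hypothesis of Lemma 3.*

Call $x,y$ adjacent if $\Psi_{xy}(a_0)\ne0$. By (∗) and Lemma 3, almost every nonadjacent pair has a null set of common neighbours. By Fubini's theorem, the neighbours of a suitable point form a set $E$ of positive measure in which almost all pairs are adjacent.

Fix $x_0,x_1,x_2\in E$ such that, for almost all $(x,y)\in E^2$, the points $x_0,x_1,x_2,x,y$ are pairwise adjacent and satisfy (∗). Formula (3) gives
$$\Psi_{xy}\,(\zeta_x-\zeta_y)^2=\varkappa\,\Psi_{x_0x}\Psi_{x_0y},\qquad \varkappa=\frac{\Psi_{x_1x_2}}{\Psi_{x_0x_1}\Psi_{x_0x_2}}. \tag{6}$$
Here $\zeta_x$ is the rational expression from (3) in the six quantities $\Psi$ attached to $x_0,x_1,x_2,x$. Identity (6) holds at every $a$ where none of the ten quantities $\Psi$ vanishes, in particular at $a_0$.

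**Step 4: cross-ratios do not depend on $a$.** Put $\rho_{xy}(a)=\Psi_{xy}(a)/\Psi_{xy}(a_0)$. We claim that for almost all $(x,y,v,w)\in E^4$,
$$\rho_{xy}(a)\rho_{vw}(a)=\rho_{xv}(a)\rho_{yw}(a)\quad\text{for every }a. \tag{7}$$
By continuity it suffices to treat one $a\in\mathcal A$ at a time.

Restrict (6) to the line $a_0+t(a-a_0)$, $t\in\mathbb C$. The $\Psi$ become nonzero polynomials in $t$, and $\varkappa,\zeta_x$ become rational functions, all of bounded degree. We regard $\zeta_x(t)$ as a point of the Riemann sphere.

Let $Z_x\subset\mathbb C$ consist of the zeros of $\Psi_{x_0x}$, the poles of $\zeta_x$, and the zeros and poles of $\varkappa$. These sets have bounded cardinality and can be enumerated measurably in $x$. Hence
$$Z=\{t:\operatorname{mes}\{x\in E:t\in Z_x\}>0\}$$
is countable. By (6), for almost all $(x,y)$ we have $\zeta_x(t)\ne\zeta_y(t)$ whenever $t\notin Z_x\cup Z_y$. So for each $t\notin Z$, the level sets of $y\mapsto\zeta_y(t)$ are null.

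Apply the last statement, for fixed $x$, to the finitely many $t\in Z_x\setminus Z$, and then exchange $x$ and $y$. We find that for almost all $(x,y)$,
$$\zeta_x(t)\ne\zeta_y(t)\quad\text{for all }t\in\mathbb C\setminus Z .$$
Thus, for almost all $(x,y,v,w)$, the rational function
$$\chi=\frac{(\zeta_x-\zeta_v)(\zeta_y-\zeta_w)}{(\zeta_x-\zeta_y)(\zeta_v-\zeta_w)}$$
takes the values $0,1,\infty$ only on $Z\cup\{\infty\}$.

Only countably many nonconstant rational functions have this property, since such a function is determined by its divisor and one point where it equals 1. For fixed $y,v,w$, the function $\chi$ determines $\zeta_x$. Hence it coincides with any given function only for a null set of $x$. It follows that $\chi$ is constant in $t$ for almost all $(x,y,v,w)$.

By (6), $\Psi_{xy}\Psi_{vw}=\chi^2\Psi_{xv}\Psi_{yw}$. Comparing $t=1$ with $t=0$ proves (7).

**Step 5: the contradiction.** Fix $v,w$ for which (7) holds for almost all $(x,y)$. We have $\rho_{yw}(a)=\int R_y\,a^{\otimes(m-2)}$, where $y\mapsto R_y\in L_1(D^{m-2})$ is measurable. By separability there are $R\in L_1(D^{m-2})$ and a set $E'\subset E$ of positive measure such that
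$$\|R_y-R\|_1\,\|a_0\|_\infty^{m-2}\le\tfrac18\qquad(y\in E'). \tag{8}$$
Shrinking $E'$, assume also that $|\Psi_{x_0y}(a_0)|$ is bounded away from zero on $E'$. By (6) and Lemma 5, for almost all $x\in E'$,
$$\int_{E'}|\Psi_{xy}(a_0)|\,dy=\infty . \tag{9}$$

Choose such an $x$ for which (7) holds for almost all $y$, and for which $H(z)=\|C_m(x,z,\cdot)\|_1$ is finite for almost all $z$. Put $a_i=a_01_{\{H\le i\}}$ for $i\ge1$. These functions depend on $x$, which is permitted because (7) holds for every $a$.

As $i\to\infty$, both $\rho_{xv}(a_i)$ and $\rho_{vw}(a_i)$ tend to 1. By (8), $|\rho_{yw}(a_i)-1|\le\frac14+o(1)$ uniformly on $E'$. So for large $i$, (7) gives $|\rho_{xy}(a_i)|\ge\frac12$ for almost all $y\in E'$. Then (9) gives $\int|\Psi_{xy}(a_i)|\,dy=\infty$.

On the other hand, since $m\ge3$, the integral defining $\Psi_{xy}(a_i)$ contains the factor $a_i(z_1)$. Integrate first over $y$ and the other variables. The symmetry of $C_m$ gives
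$$\int|\Psi_{xy}(a_i)|\,dy\le\|a_0\|_\infty^{m-2}\int_{\{H\le i\}}H(z_1)\,dz_1<\infty .$$
This contradiction shows that $m=2$. ∎

**8.** We now show that *an irreducible $n\times n$ kernel satisfying II and* (Q) *is a Cauchy kernel*.

Let $\Omega$ be the unit ball of $\mathbb C^n$. On $D'=D\times\Omega\times\Omega$ define the scalar kernel
$$K'(X,Y)=\eta^TK(x,y)\xi',\qquad X=(x,\xi,\eta),\quad Y=(y,\xi',\eta').$$
It satisfies II. It also satisfies (Q). Indeed, a solution of $u'=B'a'u'$ has the form $\eta^Tu(x)$, where $u=Bau$ and $a(x)=\int a'(x,\xi,\eta)\,\xi\eta^T\,d\xi\,d\eta$.

The kernel $K'$ is irreducible. Suppose that $A'$ is $K'$-closed and is neither null nor conull. Let $A$ be the set of $x$ whose fibre meets $A'$ in positive measure. Let $A^\circ\subset A$ be the set of $x$ whose fibre meets it in full measure. Since $K'\ne0$ a.e. where $K\neq0$, we have $K=0$ a.e. on $A\times(D\setminus A^\circ)$. Both sets are then $K$-closed, so $A$ is conull and $A^\circ$ is null. This gives $K=0$, which is not irreducible.

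Apply the Proposition and (2) to $K'$. For almost every choice of $X_0=(x_0,\xi_0,\eta_0)$ and $X_1$, the a.e. nonzero function
$$\delta(X,Y)=\frac{K'(X,X_0)K'(X_0,Y)}{K'(X,Y)}$$
equals $\zeta(X)-\zeta(Y)$ a.e., where $\zeta=\delta(\cdot,X_1)$. Put $c(x)=K(x,x_0)\xi_0$ and $d(y)^T=\eta_0^TK(x_0,y)$. Then
$$\frac{(\eta^Tc(x))\,(d(y)^T\xi')}{\eta^TK(x,y)\xi'}=\zeta(x,\xi,\eta)-\zeta(y,\xi',\eta').$$
The left side involves neither $\xi$ nor $\eta'$. Hence $\zeta$ is a.e. a function of its first argument alone, and (1) follows.

*Proof of Theorems 1 and 4.* Necessity in Theorem 1 follows from Lemmas 1 and 2 and the assertion just proved, applied to each level set of positive measure. Sufficiency was proved in §6. Theorem 4 follows from the same assertion and §6. ∎

*Proof of Theorem 2.* For a Volterra kernel the integrand in (4) vanishes a.e., so the kernel is universal. For the converse, by Theorem 1 it suffices to exclude a block (1) of positive measure. Such a block has rank one, which settles the third case.

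In the other cases choose indices $i,j$ and a subset of the block, of positive measure, on which $|c_i|,|d_j|\ge\varepsilon>0$. By Lemma 5, $K_{ij}$ is not square integrable. If $K$ is real, then so is
$$\frac{K_{ij}(x,y)K_{ij}(v,w)}{K_{ij}(x,w)K_{ij}(v,y)},$$
which is a cross-ratio of four values of $\zeta$. On this subset $\zeta$ therefore takes almost all its values on one line or circle. Lemma 5 with $\beta=1$ now contradicts the integrability of $K$. ∎

**9.** *Proof of Theorem 3.* The example was given in §2. Only condition I is assumed below.

Let $K$ be a Volterra kernel, and suppose that $u=Bau\ne0$. Let $t$ be the essential infimum of $\tau$ on $\{u\ne0\}$. The equation gives $u=0$ on $\{\tau\le t\}$. For $A=\{t<\tau\le t+\varepsilon\}$ we then have $1_Au=1_ABa1_Au$ and $1_Au\neq0$. But $\|1_AB\|\to0$ as $\varepsilon\to0$, because $B$ is compact in $L_{2,n}$. This contradiction proves (Q). Since $K^{(k)}$ is also a Volterra kernel, it is universal.

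For the converse, by Lemmas 1 and 2 it suffices to show that $K^{(k)}$ fails (Q) when $K$ is irreducible. We use Lomonosov's lemma $(^{14})$:

*If a unital algebra of operators in a complex Hilbert space has no nontrivial closed invariant subspace, and $B\ne0$ is compact, then $TBu_0=u_0$ for some $T$ in the algebra and some $u_0\ne0$.*

The closed subspaces invariant under all matrix multiplications $a$ are the spaces $L_2(A;\mathbb C^n)$. By irreducibility, the lemma applies to the algebra generated by $B$ and these multiplications.

Write $T$ as a finite sum of words $a_0Ba_1\cdots Ba_j$. Let $X=(X_1,\dots,X_l)$ list all the functions to which $B$ is applied when $TBu_0$ is evaluated word by word. Each $X_i$, including $u_0=TBu_0$, is a finite sum of terms $aBX_{i'}$. Hence $X\ne0$ and
$$|X(x)|\le C|Y(x)|\quad\text{a.e.},\qquad Y=(BX_1,\dots,BX_l)\in L_{p,ln}.$$

Choose $p'$ with $4k/(2k-1)<p'<p$. Let $q'$ be its conjugate exponent, and define $\sigma$ by $1/\sigma=1/q'-1/p'$. Then $1<\sigma<2k$.

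Let $\Gamma$ be a $k\times l$ matrix of independent standard complex Gaussian variables. Put $w=\Gamma X$ and $u=\Gamma Y$, so that $u=B^{(k)}w$. Where $Y(x)\ne0$, choose the one of the $n$ coordinates in which $Y(x)$ has the largest norm. This gives $|u(x)|\ge n^{-1/2}|Y(x)|\,|\gamma|$, with $\gamma$ a standard Gaussian vector in $\mathbb C^k$.

The expectation of $|\gamma|^{-\sigma}$ is finite. By Fubini's theorem we can fix $\Gamma$ for which $|Y|/|u|\in L_\sigma$ on $\{Y\ne0\}$. Put $a=wu^*/|u|^2$ on this set and $a=0$ elsewhere. Then $a\in L_\sigma$ and $u=B^{(k)}au\ne0$.

By Hölder's inequality and §4, $B^{(k)}a$ is compact in $L_{p',kn}$. It is the norm limit of the compact operators $B^{(k)}a1_{\{|a|\le i\}}$. Its eigenvalue 1 is an isolated point of the spectrum, so for large $i$ these operators have an eigenvalue near 1. Thus (Q) fails. ∎

We close with the limits of these results. For $2<p\le4$ the complete classification is proved only under condition II, and we do not know whether that condition can be removed.

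It is also essential that the nonlinearities act on complex vectors, that is, on pairs of real unknowns. Take $K(x,y)=\operatorname{sign}(x-y)$ on $[0,1]$ and a real function $a$. The equation $u=Bau$ gives $u'=2au$ and $u(1)=-u(0)$, so $u=0$. By the proof of Lemma 1, a single real equation with this kernel is well posed for every real Lipschitz nonlinearity. By Theorem 2, the corresponding statement for two coupled equations is false.

## REFERENCES

$^{1}$ A. N. Tikhonov, DAN, **162**, No. 4, 763 (1965).

$^{2}$ M. M. Vainberg, *On the unconditional extremum of functionals and on the convergence of minimizing sequences*, DAN (1968).

$^{3}$ C. L. Dolph, Trans. Amer. Math. Soc., **66**, 289 (1949).

$^{4}$ F. E. Browder, C. P. Gupta, Bull. Amer. Math. Soc., **75**, 1347 (1969).

$^{5}$ H. Brezis, F. E. Browder, Adv. Math., **18**, 115 (1975).

$^{6}$ I. N. Vekua, *Generalized Analytic Functions*, 1962, Ch. III.

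$^{7}$ L. W. Marcoux, M. Mastnak, H. Radjavi, *Triangularizability of operators with increasing spectrum*, J. Funct. Anal., **257**, 3517 (2009).

$^{8}$ R. Drnovšek, *Triangularizability of trace-class operators with increasing spectrum*, J. Math. Anal. Appl., **447**, 1102 (2017).

$^{9}$ S. Treil, *The gap between complex structured singular value μ and its upper bound is infinite*, preprint.

$^{10}$ M. A. Krasnosel'skii, P. P. Zabreiko, E. I. Pustyl'nik, P. E. Sobolevskii, *Integral Operators in Spaces of Summable Functions*, 1976.

$^{11}$ S. Lin, B. Sturmfels, J. Algebra, **322**, 4121 (2009).

$^{12}$ B. Simon, *Trace Ideals and Their Applications*, 2nd ed., 2005.

$^{13}$ M. L. Mangano, S. J. Parke, Phys. Rep., **200**, 301 (1991).

$^{14}$ V. I. Lomonosov, Funct. Anal. Appl., **7**, 213 (1973); H. Radjavi, P. Rosenthal, *Invariant Subspaces*, 1973, Ch. 8.
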